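# Instance-Optimal Safe Pricing and the Cost of an Unknown Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of a safety-critical network can learn how users respond to prices by observing their consumption, provided that no posted price overloads the network. Hutchinson, Turan and Alizadeh posed two versions of this task. In Safe Price Response (SPR) the operator chooses the utility, and in Safe Utility Maximization (SUM) the utility is defined by the unknown response. They proved the same $\tilde O(T^{2/3})$ regret bound for both. We ask whether the two problems are equally hard on each instance. For monotone Lipschitz responses with no parametric form, and linear constraints with non-negative coefficients, we determine the optimal regret of individual instances up to logarithmic factors. It is governed by an integral of the inverse squared distance between each user's consumption and the most that this user could consume alone. In particular, it is $\tilde\Theta(\sqrt T)$ whenever no user is at that limit in the optimum, however flat the responses are. For SPR, one algorithm attains the optimal regret on all instances simultaneously. For SUM this is impossible, and the best guaranteed ratio to the optimal regret is $\tilde\Theta(T^{1/10})$.

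## I. Introduction

In a distribution feeder or a similar shared network, prices may be the only way to influence demand, and a price that is too low can cause an overload. Hutchinson, Turan and Alizadeh [1] model this as a bandit problem. A coordinator posts prices for $T$ time steps, observes noisy consumption, and must keep the mean consumption feasible throughout. Each user's response is an unknown mixture of finitely many known signatures.

Two objectives are considered in [1]. In *Safe Price Response (SPR)* the coordinator designs the utility, so it knows the best allocation and has to find prices that induce it. In *Safe Utility Maximization (SUM)* the utility is the integral of the unknown inverse demand, so the best allocation is unknown as well. The regret bounds in [1] have the same order for both. This raises a question: *does the coordinator lose anything by not knowing the utility?*

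We answer this instance by instance, and without signatures. The first challenge is to identify what a given instance costs. Safety forces a price to be lowered in small steps, but other users can make room while one user is tested, so the cost depends on both the responses and the network. The second challenge is to decide when further exploration is worth paying for. This decision is where the two problems differ.

Our contributions are as follows.

- We define an explicit complexity $C_T$ and prove that every safe algorithm has regret $\Omega(C_T)$, even if it is tailored to the instance. This holds for every instance that satisfies the known Lipschitz bound with a factor of two to spare.
- We give one SPR algorithm with regret $\tilde O(C_T)$ on all instances.
- We give a SUM algorithm with regret $\tilde O(T^{1/10}C_T)$ on all instances. The exponent $1/10$ is optimal already for two users on one line.
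- We show that sharing a constraint can improve the regret exponent. Merging two private lines can leave the optimal allocation unchanged and lower the optimal regret from nearly $T^{2/3}$ to $\sqrt T$.

*Related Work:* The closest work is [1] and its conference version [2], which, like this paper, takes non-negative constraint coefficients. Turan et al. [3] obtain logarithmic regret without signatures, using noiseless feedback and smooth, strongly concave utilities. For safe linear bandits [4], $\tilde O(\sqrt T)$ regret is known with a finite-dimensional parameter and a star-convex action set [5]. Our $\tilde O(\sqrt T)$ bounds allow noise, flat stretches of demand and an infinite-dimensional class of responses.

Enlarging a safe region by Lipschitz steps is the idea behind SafeOpt [6]. Wang et al. [7] use it for best-arm identification with monotone responses, where each arm is constrained separately. Losalka and Scarlett [8], [9] use monotonicity in kernel models. We take the Lipschitz step from this literature and combine it with lending capacity between users.

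Our SUM algorithm follows the two-layer design of Roth et al. [10]. An inner layer finds prices that induce a target, and an outer layer uses those prices as supergradients. In [10] the supply constraint applies only to the final output. Increasing the sampling precision until a cut is justified is due to Agarwal et al. [11]. Polynomial costs of adaptation are known in other bandit problems [12], [13], and instance-wise guarantees for revenue maximization appear in [14]. We know of no earlier instance-wise characterization of safe pricing, or separation of SPR from SUM.

*Organization:* Sections II and III treat SPR and SUM. Section IV applies the results to a feeder. All proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. Vector inequalities hold coordinatewise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the network and on the known parameters $\mu,M,L,\sigma$ below. They do not depend on the responses, the utility, $T$, $\delta$ or the budget $B$. A tilde also hides powers of $\log(T/\delta)$. We assume $T\ge2$.

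## II. The Safe Price Response (SPR) Problem

### A. Problem Setup

There are $n$ users, and the known set of feasible consumption vectors is
$$E=\Big\{z\in\mathbb R^n_+:\ \sum_{i=1}^n a_{ji}z_i\le c_j,\ \ j\in[p]\Big\}.$$
Here $a_{ji}\ge0$, $c_j>0$, and each user has a positive coefficient in some constraint. The *ceiling* of user $i$ is $b_i=\max_{z\in E}z_i$, the most that this user could consume alone. We choose units so that $b_i\le1$.

At step $t$ the coordinator posts $\gamma^t\in[\mu,M]^n$, where $0<\mu<M$. The mean consumption is $x^t=x(\gamma^t)=(x_i(\gamma_i^t))_{i\in[n]}$, and the coordinator observes $x^t+\xi^t$.

**Assumption 1.** Each $x_i:[\mu,M]\to\mathbb R_+$ is non-increasing and $L$-Lipschitz, with $x_i(M)=0$ and $x_i(\mu)\ge b_i$.

Thus the top price is safe and, as in [1], every feasible consumption can be induced. Let $\mathcal X$ be the class of all such $x$, and let $\mathcal X^\circ$ consist of those whose components are $L/2$-Lipschitz.

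**Assumption 2.** Given the past and $\gamma^t$, each $\xi_i^t$ has mean zero and is $\sigma$-subgaussian. In all lower bounds, the $\xi_i^t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$.

**Assumption 3.** The utility is $f(z)=\sum_if_i(z_i)$, where $f_i(0)=0$ and
$$\mu(z'-z)\le f_i(z')-f_i(z)\le M(z'-z)\qquad\text{for }0\le z\le z'\le b_i.$$

In SPR the utility is known, need not be concave, and has no assumed relation to $x$. Let $f^*=\max_Ef$ and $r(z)=f^*-f(z)$.

A run is *safe* if $x^t\in E$ for all $t\in[T]$. Its regret is then $R_T=\sum_tr(x^t)$. Whenever we state an upper or lower bound on $R_T$, the event in question includes that the run is safe. An algorithm is *$\delta$-safe* if, for every $x\in\mathcal X$, its run is safe with probability at least $1-\delta$.

We now define the complexity of an instance. The *headroom* of user $i$ at price $u$ is $\rho_i(u)=b_i-x_i(u)$. Where it is positive, let
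$$W_i(u)=\int_u^M\frac{du'}{\rho_i(u')^2}.$$
This will be the cost of lowering the price from $M$ to $u$. The function $W_i$ is continuous and strictly decreasing. It diverges as the headroom tends to zero, because $\rho_i$ is Lipschitz. Hence each budget $B>0$ determines a unique price $v_i(B)$ with $W_i(v_i(B))=B$.

**Definition 1.** Let $E_B=\{z\in E: z_i\le x_i(v_i(B))\text{ for all }i\}$ and $\omega(B)=\min_{z\in E_B}r(z)$. The *complexity* of the instance is
$$C_T=\inf_{B\ge\sqrt T}\big\{B+T\omega(B)\big\}.$$

Since $\omega$ is non-increasing,
$$T\omega(B)>B\quad\Longrightarrow\quad C_T\ge B.\tag{1}$$

**Proposition 1.** Let Assumptions 1 and 3 hold.

(a) Always $\omega(B)\le nM\sqrt{M/B}$. Hence $C_T=O(T^{2/3})$.

(b) If some optimal allocation has $x_i^*\le b_i-\Delta$ for all $i$, with $\Delta>0$, then $\omega(B)=0$ for $B\ge M/\Delta^2$. Hence $C_T\le\max\{\sqrt T,M/\Delta^2\}$.

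(c) If each $x_i$ has slope at most $-\lambda<0$ wherever it is positive, then $\omega(B)\le 2nM/(\lambda B)$ for $B\ge2M/\min_ib_i^2$. Hence $C_T=O((1+1/\lambda)\sqrt T)$.

Part (b) allows any number of constraints to be tight at the optimum. It only asks that no user be at its own ceiling.

### B. Proposed Algorithm

Let $H\ge1$ be the largest ratio of two positive coefficients in the same constraint. Below its ceiling, a user can borrow capacity from the others at this rate.

**Lemma 1.** Let $y\in E$, $s>0$ and $z\in\mathbb R_+^n$. If $z_i\le\min\{b_i,y_i+s\}$ and $z_{i'}\le(y_{i'}-Hs)_+$ for all $i'\ne i$, then $z\in E$.

Set
$$s_k=2^{-k},\quad K=\lceil\log_2\sqrt T\rceil,\quad h=\lceil\log_2(12H)\rceil,\quad \Lambda=\log\frac{2nT^2}{\delta},\quad N_m=\lceil2\sigma^2\Lambda4^m\rceil.$$
For each user the coordinator keeps a *frontier* $u_i$, the lowest price known to leave positive headroom. It also keeps a counter $w_i$ that lower bounds $W_i(u_i)$. Initially $u_i=M$ and $w_i=0$, and they are never reset.

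An *episode* approaches a target $y\in E$ from below. Its stage $k$ seeks a price vector $q^k$ with
$$y_i-6s_k\le x_i(q_i^k)\le(y_i-s_k)_+\qquad\text{for all }i.\tag{2}$$
For $k\le0$ we set $q_i^k=M$, which satisfies (2). While one user is tested, the others receive prices from an earlier stage and so leave room.

**Procedure** $\mathrm{Probe}(i,u,k,\tau)$, with threshold $\tau\in\{y_i,b_i\}$.

1. For levels $m=0,\dots,k$:
   - Post $u$ to user $i$ and $q_{i'}^{m-h}$ to each $i'\ne i$ for $N_m$ steps. Let $\hat x$ be the average observation of user $i$ over these steps.
   - If $\hat x<\tau-5s_m$, return *low*. Otherwise, if $\hat x>y_i+5s_m$, return *high*.
2. Return *hit* if $\hat x\le y_i-2s_k$, and *high* otherwise.

**Algorithm 1** (Episode with target $y$ and budget $B$). In stages $k=1,\dots,K$, do the following for each user $i$ in turn.

1. If $y_i\le6s_k$, set $q_i^k=M$ and go to the next user.
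2. While $w_i<B$ and $\mathrm{Probe}(i,u_i,k+1,b_i)$ returns low, say at level $m$, decrease $u_i$ by $4s_m/L$ and increase $w_i$ by $1/(36Ls_m)$.
3. Run $\mathrm{Probe}(i,u_i,k,y_i)$. If it returns low at level $m$, end the episode and report the *block* $(i,U)$, where $U=\hat x+s_m$. If it returns hit, set $q_i^k=u_i$.
4. If it returns high, bisect $[u_i,M]$ by running $\mathrm{Probe}(i,\cdot,k,y_i)$ at midpoints. A high midpoint becomes the left endpoint and a low midpoint becomes the right endpoint. The first hit is $q_i^k$.

In stage $K+1$, post $q^K$ until time $T$.

The SPR algorithm aims at the best allocation that has not been found to exceed the budget. It doubles the budget when that allocation is too poor.

**Algorithm 2** (SPR). Start with $B=\sqrt T$ and $\hat b=b$, and repeat:

1. Choose $y\in\arg\max\{f(z):z\in E,\ z\le\hat b\}$.
2. If $Tr(y)>B$, double $B$, reset $\hat b=b$ and return to step 1.
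3. Run an episode with target $y$. If it reports a block $(i,U)$, set $\hat b_i=U$.

All algorithms stop at time $T$. If an instruction is ever ill defined, which can happen only when an estimate fails, they post $M$ from then on.

### C. Regret Analysis

**Theorem 1.** Let Assumptions 1–3 hold. With probability at least $1-\delta$, Algorithm 2 is safe and
$$R_T=O\big(C_T\,\Lambda\log^2T\big).$$

**Theorem 2.** There is a constant $\kappa>0$ with the following property. For every $x\in\mathcal X^\circ$, every $f$ satisfying Assumption 3 and every $\delta$-safe algorithm with $\delta\le1/(24n)$, we have $R_T\ge\kappa C_T$ with probability at least $3/4$.

The algorithm in Theorem 2 may be designed for the given $x$ and $f$, as long as it is safe on $\mathcal X$. Some margin between $\mathcal X^\circ$ and $\mathcal X$ is necessary. If $x_i(u)=L(M-u)$ for all $i$, the optimal prices are safe for the whole class and can be posted at once.

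The upper bounds rest on the next lemma. Let $\mathcal G$ be the event that, for every user and every interval of $N$ consecutive steps, the average noise is at most $\sigma\sqrt{2\Lambda/N}$ in absolute value. The subgaussian martingale tail bound and a union bound give $\mathbb P(\mathcal G)\ge1-2nT^2e^{-\Lambda}=1-\delta$. Define the *cost* of a step in stage $k$ as $s_k+\|x^t-y\|_1$.

**Lemma 2.** On $\mathcal G$, the following hold for any sequence of episodes with targets in $E$ and budgets $B\ge\sqrt T$.

(a) Every step is safe. Every $q_i^k$ satisfies (2) and is at least the current frontier.

(b) Each episode has total cost $O(B\Lambda\log T)$.

(c) At a block $(i,U)$ we have $w_i\ge B$ and $u_i\le v_i(B)$, and
$$y_i-x_i(u_i)>4s_K,\qquad 0\le U-x_i(u_i)\le\tfrac12\big(y_i-x_i(u_i)\big).$$

The lower bounds rest on a converse, which says that the cost $W_i$ cannot be avoided. Let $\eta=1/(8n)$, $B_0=4/(L\min_ib_i)$ and $\kappa_0=\mu\eta^2\sigma^2L/48$.

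**Lemma 3.** In the setting of Theorem 2, fix $B\ge B_0$. With probability at least $3/4$ the run is safe and, if some user $i$ ever receives a price below $v_i(B)$, then $R_T\ge\kappa_0B$.

*Proof sketch:* At headroom $\rho$, demand could reach the ceiling within a price window of width $\rho/L$. Until the algorithm has ruled this out, it must leave the corresponding capacity unused. Leaving $d\le2\rho$ unused costs order $d$ and yields information of order $d^2$. The window therefore costs order $1/\rho$, which is also its contribution to $W_i$. Appendix D gives the full proof.

## III. The Safe Utility Maximization (SUM) Problem

### A. Problem Setup

We keep Assumptions 1 and 2. As in [1], the utility is now the integral of the inverse demand:
$$f_i(z)=\int_0^zg_i(z')\,dz',\qquad g_i(z)=\max\{u\in[\mu,M]:x_i(u)\ge z\}.$$
It is not disclosed to the coordinator. It satisfies Assumption 3, so Definition 1, Proposition 1, Theorem 2 and Lemma 3 apply unchanged.

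We have $g_i(z)\ge u$ for $z\le x_i(u)$, and $g_i(z)<u$ for $z>x_i(u)$. Therefore, whenever $x(\gamma)\in E$,
$$f(z)\le f(x(\gamma))+\gamma^\top(z-x(\gamma))\qquad\text{for all }z\in E.\tag{3}$$

### B. Proposed Algorithm

The coordinator can no longer evaluate the test $Tr(y)>B$. We fix the budget in advance and choose targets by a cutting-plane method. Let $\varepsilon_k=7nMs_k$.

**Algorithm 3** (SUM with budget $B\ge\sqrt T$). Start with $P=E$. Repeatedly run an episode whose target $y$ is the centroid of $P$, with two rules.

1. If the episode reports a block $(i,U)$, replace $P$ by $\{z\in P:z_i\le y_i\}$.
2. After each stage $k\le K$, check whether $\max_{z\in P}(q^k)^\top(z-y)\ge4n\varepsilon_k$. If so, end the episode and replace $P$ by $\{z\in P:(q^k)^\top(z-y)\ge-\varepsilon_k\}$.

### C. Regret Analysis

**Theorem 3.** Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 3 is safe and
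$$R_T\le T\omega(B)+O\big(B\Lambda\log^2T\big).$$

The choice $B=\sqrt T$ gives regret $\tilde O(\sqrt T)$ in cases (b) and (c) of Proposition 1, for fixed $\Delta$ or $\lambda$. The choice $B=T^{2/3}$ gives $\tilde O(T^{2/3})$ on every instance.

On each instance, the best choice of $B$ gives $\tilde O(C_T)$. By Theorem 2, SPR and SUM therefore have the same optimal regret on each instance in $\mathcal X^\circ$, up to logarithmic factors. However, no SUM algorithm can attain these optima simultaneously.

**Theorem 4.** Let $n=2$, $E=\{z\in\mathbb R_+^2:z_1+z_2\le1\}$, $[\mu,M]=[1,6]$, $L=2$, $\delta\le1/48$ and $T\ge256$. For every $B\in[\sqrt T,T^{2/3}]$ there are two instances in $\mathcal X^\circ$, the first with $C_T=\sqrt T$ and the second with $C_T\le10B$, such that every $\delta$-safe SUM algorithm satisfies at least one of the following:

- on the first instance, $R_T\ge\kappa_0B$ with probability at least $1/4$;
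- on the second instance, $R_T\ge\frac34T/\sqrt B$ with probability at least $1/4$.

By Theorem 3 and Proposition 1(a), Algorithm 3 attains this entire trade-off up to logarithmic factors. At one end, an algorithm with regret $\tilde O(\sqrt T)$ on all instances of complexity $\sqrt T$ has worst-case regret $\tilde\Omega(T^{3/4})$. At the other end, an algorithm with worst-case regret $\tilde O(T^{2/3})$ has regret $\tilde\Omega(T^{2/3})$ on some instance of complexity $\sqrt T$. In SPR, Algorithm 2 has both guarantees at once.

Balancing the two sides answers our question.

**Corollary 1.** On every network and instance, Algorithm 3 with $B=T^{3/5}$ has $R_T=\tilde O(T^{1/10}C_T)$ with probability at least $1-\delta$. In the setting of Theorem 4, every $\delta$-safe SUM algorithm has $R_T=\Omega(T^{1/10}C_T)$ with probability at least $1/4$ on some instance in $\mathcal X^\circ$.

## IV. Application to Demand Response

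Consider one pricing period on a radial feeder whose customers draw power at fixed lagging power factors. In the LinDistFlow model [15], the line limits and voltage-drop limits have non-negative coefficients, so the model above applies.

Suppose that the constraint determining each customer's ceiling also involves another customer with positive optimal consumption. Then $x_i^*<b_i$ for all $i$. By Proposition 1(b), both problems admit regret $\tilde O(\sqrt T)$ for large $T$, without an appliance model.

To see the effect of sharing, take two identical customers with the SUM utility, prices in $[1,3]$, $L=\alpha\ge1$ and
$$x_i(u)=\tfrac12\big(1-\operatorname{sgn}(u-2)\,|u-2|^\alpha\big).$$

*Private lines.* Give each customer a line of capacity $1/2$. The optimum is $(1/2,1/2)$, and for $u>2$,
$$W_i(u)=\frac4{2\alpha-1}\big((u-2)^{1-2\alpha}-1\big).$$
Thus $\omega(B)=\Theta(B^{-\alpha/(2\alpha-1)})$ for $B\ge1$, and the optimal regret is
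$$\tilde\Theta\big(T^{(2\alpha-1)/(3\alpha-1)}\big).$$
Every exponent in $[1/2,2/3)$ occurs. The cubic response gives $5/8$.

*One shared line.* Now put both customers on one line of capacity $1$. By concavity and symmetry, $(1/2,1/2)$ is still optimal, and the line is fully loaded. The ceilings are now $1$, so $C_T=\sqrt T$ for all $T\ge144$ and all $\alpha$.

## V. Conclusion

The regret that safety forces on a pricing instance is determined by the integrals $W_i$. A coordinator who knows the utility can tell when further exploration is worthwhile, and attains this regret on every instance. A coordinator who must infer the utility from demand loses a factor of $T^{1/10}$ in the worst case.

The results have limitations. We assume scalar consumption, non-negative constraint coefficients and a known price at which demand vanishes, so our model does not contain every instance of [1]. The lower bounds concern algorithms that are safe for all monotone Lipschitz responses, and known signatures may permit smaller regret. We have not optimized the dependence on $n$, the logarithmic factors or the computation.

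## Appendix

### A. Proof of Proposition 1

Write $v_i=v_i(B)$ and let $x^*$ be optimal. The set $E$ is closed under decreasing coordinates within $\mathbb R_+^n$, so the point with coordinates $\min\{x_i^*,x_i(v_i)\}$ lies in $E_B$. Hence
$$\omega(B)\le M\sum_i\big(\rho_i(v_i)-(b_i-x_i^*)\big)_+.\tag{4}$$
Since $\rho_i$ is non-decreasing, $B=W_i(v_i)\le M/\rho_i(v_i)^2$. Substituting $\rho_i(v_i)\le\sqrt{M/B}$ in (4) gives (b), and gives (a) with $B=T^{2/3}$.

In case (c), $\rho_i(u)\ge\rho_i(v_i)+\lambda(u-v_i)$ for $u\ge v_i$ with $x_i(u)>0$. Elsewhere on $[v_i,M]$ we have $\rho_i(u)=b_i$. Therefore
$$B\le\frac1{\lambda\rho_i(v_i)}+\frac M{b_i^2}.$$
For $B\ge2M/b_i^2$ this gives $\rho_i(v_i)\le2/(\lambda B)$. Apply (4), and take $B=\max\{\sqrt T,2M/\min_ib_i^2\}$. ∎

### B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix a constraint $j$. If $z_{i'}=0$ for every $i'\ne i$ with $a_{ji'}>0$, its left side at $z$ is at most $a_{ji}b_i\le c_j$. Otherwise some such $i'$ has $z_{i'}\le y_{i'}-Hs$. No coordinate other than $i$ exceeds its value in $y$, so the left side is at most $c_j+a_{ji}s-a_{ji'}Hs\le c_j$. ∎

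*Proof of Lemma 2.* On $\mathcal G$, each estimate at level $m$ has error at most $s_m$. We prove by induction along the run that all prices $q_i^k$ found so far satisfy (2), and that
$$\rho_i(u_i)>0,\qquad w_i\le W_i(u_i).\tag{5}$$
These hold initially. A probe in stage $k$ uses only vectors $q^{m-h}$ with $m-h\le k+1-h<k$, so they are already available.

*1) Probes.* A probed price $u$ is at least $u_i$, so $0\le x_i(u)<b_i$. If level $m\ge1$ is reached, the previous estimate was within $5s_{m-1}$ of $y_i$, because $\tau\ge y_i$. Thus
$$|x_i(u)-y_i|\le6s_{m-1}=12s_m.$$
The bound $12s_m$ also holds for $m=0$.

By (2), each other user consumes at most $(y_{i'}-2^hs_m)_+$, and $2^h\ge12H$. Lemma 1 with $s=12s_m$ shows that these steps are safe.

Also, $\|x^t-y\|_1\le6n2^hs_m$ and $s_k\le2s_m$. So level $m$ costs $O(N_ms_m)=O(\Lambda2^m)$. A whole probe that ends at level $m$ therefore costs $O(\Lambda2^m)$.

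*2) Moving the frontier.* Suppose that a probe in step 2 returns low at level $m$. Then $\rho_i(u_i)>4s_m$. We also have $\rho_i(u_i)\le12s_m$, because either $m=0$ or the previous level did not return low.

Since $\rho_i$ is $L$-Lipschitz and $\rho_i(\mu)\le0$, the new frontier exceeds $\mu$ and has positive headroom. The headroom is at most $12s_m$ between the two frontiers, so $W_i(u_i)$ increases by at least
$$\frac{4s_m}L\cdot\frac1{144s_m^2}=\frac1{36Ls_m}.$$
This preserves (5).

Each low probe costs $O(\Lambda)$ times the resulting increase in $w_i$. In one execution of step 2, these increases sum to at most $B+2^{k+1}/(36L)$, and there is at most one further probe. Hence step 2 costs $O(\Lambda(B+2^k))$.

*3) Bisection.* For a probe at price $u$ in step 3 or 4, the outcomes imply:

- low: $x_i(u)<y_i-4s_k$;
- high: $x_i(u)>y_i-3s_k$;
- hit: $y_i-6s_k\le x_i(u)\le y_i-s_k$.

Thus a hit satisfies (2), as does the choice in step 1. Both are at least $u_i$. This completes the induction. Stage $K+1$ is safe because $x(q^K)\le y$, so (a) holds.

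In step 4, the initial right endpoint satisfies $x_i(M)=0<y_i-4s_k$. The consumptions at the two endpoints therefore always differ by more than $s_k$, and the interval is always longer than $s_k/L$. So a hit occurs within $O(\log T)$ probes.

It follows that stage $k\le K$ costs $O(\Lambda(B+2^k\log T))$. Stage $K+1$ costs $O(Ts_K)=O(\sqrt T)$. Summing over the stages and using $2^K\le2\sqrt T\le2B$ proves (b).

*4) Blocks.* If step 2 ends with $w_i<B$, its last probe was at the current frontier and was not low. That probe either saw $\hat x>y_i+5s_m$, or completed level $k+1$ with $\hat x\ge b_i-5s_{k+1}$. In both cases $x_i(u_i)\ge y_i-3s_k$, so step 3 cannot return low.

A block therefore implies $w_i\ge B$, and (5) gives $u_i\le v_i(B)$. If the block occurs at level $m\le K$, then $y_i-x_i(u_i)>4s_m$ and $0\le U-x_i(u_i)\le2s_m$. This proves (c). ∎

### C. Proof of Theorem 1

Work on $\mathcal G$. Safety follows from Lemma 2(a).

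By Lemma 2(c), we always have $\hat b_i\ge x_i(v_i(B))$. The maximization in step 1 is therefore over a superset of $E_B$, and $r(y)\le\omega(B)$. By (1), the budget is doubled only when $B\le C_T$. So every budget is at most $2C_T$, and the distinct budgets sum to at most $4C_T$.

Fix one budget. After user $i$ first blocks under this budget, $w_i\ge B$, so $u_i$ stays fixed. Consider $\hat b_i-x_i(u_i)\le1$. Since $y_i\le\hat b_i$, Lemma 2(c) shows that each block by user $i$ requires this quantity to exceed $4s_K$, and then at least halves it. Thus each user blocks at most $K$ times, and there are at most $nK+1$ episodes with this budget.

At each step,
$$r(x^t)\le r(y)+M\|x^t-y\|_1,\qquad r(y)\le B/T\le2C_T/T.$$
Lemma 2(b) now gives $R_T\le2C_T+O((nK+1)\,C_T\Lambda\log T)$. ∎

### D. Proofs of Lemma 3 and Theorem 2

We first show that a safe algorithm must respect any response that it cannot yet distinguish from the true one.

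**Lemma 4.** Let $x,x'\in\mathcal X$ and $d_t=\|x'(\gamma^t)-x(\gamma^t)\|_2$. Let $\mathcal B(x')$ be the event that some $t\in[T]$ satisfies
$$\sum_{t'<t}d_{t'}^2\le\eta^2\sigma^2\qquad\text{and}\qquad x'(\gamma^t)\notin E.$$
For a $\delta$-safe algorithm, $\mathbb P_x(\mathcal B(x'))\le\delta+\eta/2$.

*Proof.* Let $\mathbb Q$ be the law of a run in which the observation at step $t$ has mean $x'(\gamma^t)$ if $\sum_{t'\le t}d_{t'}^2\le\eta^2\sigma^2$, and mean $x(\gamma^t)$ otherwise.

Couple $\mathbb Q$ and $\mathbb P_{x'}$ with the same noise and internal randomness. The runs post the same prices up to and including the first step at which the sum exceeds $\eta^2\sigma^2$. These prices determine $\mathcal B(x')$, so $\mathbb Q(\mathcal B(x'))=\mathbb P_{x'}(\mathcal B(x'))\le\delta$.

By the chain rule for Gaussian observations,
$$\mathrm{KL}(\mathbb P_x\|\mathbb Q)=\mathbb E_x\sum_t\frac{d_t^2}{2\sigma^2}\,\mathbf 1\Big\{\sum_{t'\le t}d_{t'}^2\le\eta^2\sigma^2\Big\}\le\frac{\eta^2}2.$$
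Pinsker's inequality bounds the total variation distance by $\eta/2$. ∎

*Proof of Lemma 3.*

*1) Price windows.* Fix a user $i$. Define $\pi_0=M$, $\varrho_k=\rho_i(\pi_k)$ and $\pi_{k+1}=\pi_k-\varrho_k/L$. Since $x_i$ is $L/2$-Lipschitz and $\rho_i(\mu)\le0$, induction gives $\pi_{k+1}>\mu$ and $\varrho_k/2\le\varrho_{k+1}\le\varrho_k$. Hence
$$\frac1{L\varrho_k}\le W_i(\pi_{k+1})-W_i(\pi_k)\le\frac4{L\varrho_k}.$$
Let $J$ be the last index with $W_i(\pi_J)\le B$. It is finite because $\varrho_k\le1$, and $J\ge1$ because $B\ge B_0$. We have $v_i(B)\le\pi_J$.

Put $S=\sum_{k<J}1/\varrho_k$. Since $1/\varrho_J\le2/\varrho_{J-1}\le2S$,
$$B<W_i(\pi_{J+1})\le12S/L.\tag{6}$$

*2) One alternative per window.* For $k<J$, let $x^{(k)}$ agree with $x$, except that for $u<\pi_k$,
$$x_i^{(k)}(u)=\min\{x_i(\pi_k)+L(\pi_k-u),\ x_i(u)+2\varrho_k\}.$$
This function is non-increasing and $L$-Lipschitz, and $0\le x_i^{(k)}-x_i\le2\varrho_k$. So $x^{(k)}\in\mathcal X$. For $u<\pi_{k+1}$, both terms in the minimum exceed $b_i$.

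Suppose that the run is safe, user $i$ receives a price below $v_i(B)$, and $\mathcal B(x^{(k)})$ does not occur. That price is below $\pi_{k+1}$, so it is unsafe for $x^{(k)}$. There is therefore a first step $t_k$ at which $\sum_{t\le t_k}d_t^2>\eta^2\sigma^2$. Moreover, $x^{(k)}(\gamma^t)\in E$ for every $t\le t_k$.

Each $t\le t_k$ with $d_t>0$ thus has $\gamma_i^t\in[\pi_{k+1},\pi_k)$ and, with $f$ the true utility,
$$r(x^t)\ge f(x^{(k)}(\gamma^t))-f(x^t)\ge\mu d_t\ge\frac{\mu d_t^2}{2\varrho_k}.$$
All per-step regrets are non-negative on a safe run. So the steps with $\gamma_i^t\in[\pi_{k+1},\pi_k)$ contribute at least $\mu\eta^2\sigma^2/(2\varrho_k)$ to $R_T$. These sets of steps are disjoint for different $k$.

*3) Summing over windows.* By Lemma 4 and Markov's inequality,
$$\mathbb P_x\Big(\sum_{k<J}\frac{\mathbf 1\{\mathcal B(x^{(k)})\}}{\varrho_k}>\frac S2\Big)\le2\delta+\eta.$$
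Exclude this event for every user, and exclude unsafe runs. The excluded probability is at most $\delta+n(2\delta+\eta)\le1/4$.

On the remaining event, if user $i$ receives a price below $v_i(B)$, then part 2 and (6) give
$$R_T\ge\frac{\mu\eta^2\sigma^2}2\cdot\frac S2\ge\kappa_0B.\qquad∎$$

*Proof of Theorem 2.* First suppose that $C_T>2\max\{1,B_0\}\sqrt T$, and take $B=C_T/2$. Definition 1 gives $T\omega(B)\ge C_T-B=B$. On the event of Lemma 3, either $R_T\ge\kappa_0B$, or every $x^t$ lies in $E_B$ and $R_T\ge T\omega(B)\ge B$.

In the remaining case it suffices to prove $R_T=\Omega(\sqrt T)$. Let
$$\epsilon=\min\{1,\eta\sigma/\sqrt n\}/\sqrt T,\qquad x'=(1+\epsilon)x.$$
Then $x'\in\mathcal X$, and a safe run has $\sum_td_t^2\le Tn\epsilon^2\le\eta^2\sigma^2$. By Lemma 4, with probability at least $1-2\delta-\eta/2\ge3/4$, the run is safe and $(1+\epsilon)x^t\in E$ for all $t$. On this event,
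$$r(x^t)\ge\mu\epsilon\|x^t\|_1\ge\frac{\mu\epsilon}M\big(f^*-r(x^t)\big).$$
Since $\mu\epsilon/M\le1$ and $f^*\ge\mu b_1$, we get $r(x^t)\ge\mu^2b_1\epsilon/(2M)$. Summing over $t$ completes the proof. ∎

### E. Proof of Theorem 3

Grünbaum's theorem [16] states that a half-space whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Work on $\mathcal G$, where Lemma 2(a) gives safety.

*1) A comparator.* Let $I$ be the set of users that block at some time. For $i\in I$, Lemma 2(c) shows that the frontier has its final value $\bar u_i\le v_i(B)$ at every block by that user. Define
$$F=\{z\in E:z_i\le x_i(\bar u_i)\text{ for all }i\in I\}\supseteq E_B,$$
and let $\hat z$ maximize $f$ on $F$. Then $r(\hat z)\le\omega(B)$. The point $\hat z$ depends on the run, which is harmless because the argument is deterministic on $\mathcal G$.

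Frontiers only decrease, so Lemma 2(a) gives $x(q^k)\in F$ for every completed stage of every episode. By (3) and (2),
$$0\le f(\hat z)-f(x(q^k))\le(q^k)^\top(\hat z-y)+6nMs_k.\tag{7}$$

*2) A body that is never cut.* Let $Z=(1-s_K)\hat z+s_KE\subseteq E$. It contains $\hat z$, and each $z\in Z$ satisfies $\|z-\hat z\|_\infty\le s_K$.

At a block by user $i$, such a point has $z_i\le x_i(\bar u_i)+s_K<y_i$. After stage $k$, (7) gives
$$(q^k)^\top(z-y)\ge-6nMs_k-nMs_K\ge-\varepsilon_k.$$
Hence $Z\subseteq P$ throughout, and $\operatorname{vol}P\ge2^{-nK}\operatorname{vol}E>0$.

*3) The number of episodes.* A cut by rule 1 keeps at most a $1-1/e$ fraction of the volume.

For rule 2, write $\phi(z)=(q^k)^\top(z-y)$ and $D=\max_P\phi\ge4n\varepsilon_k$. The homothety with ratio $D/(D+\varepsilon_k)$ about a maximizer of $\phi$ maps $P\cap\{\phi\ge-\varepsilon_k\}$ into $P\cap\{\phi\ge0\}$. The fraction kept is therefore at most
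$$(1+\varepsilon_k/D)^n(1-1/e)\le e^{1/4}(1-1/e)<2^{-1/4}.$$
Thus there are at most $4nK$ cuts and $4nK+1$ episodes.

*4) Complete regret bound.* If an episode enters stage $k+1$, the test in rule 2 failed after stage $k$. Since $\hat z\in P$ and $f(y)\ge f(x(q^k))$, (7) gives $f(\hat z)-f(y)\le(4n+1)\varepsilon_k$. In stage 1 we have $f(\hat z)-f(y)\le nM$.

So at every step of every stage $k\le K+1$,
$$r(x^t)\le\omega(B)+O\big(s_k+\|x^t-y\|_1\big).$$
Applying Lemma 2(b) to each episode proves the theorem. ∎

### F. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Let $\Delta=B^{-1/2}$, so that $T^{-1/3}\le\Delta\le1/4$. For $\theta\in\{2,4\}$, define
$$x_1(u)=\min\{6-u,\,1-\Delta\}+(\theta-u)_+,\qquad x_2(u)=(3-u)_+.$$
Both instances belong to $\mathcal X^\circ$. User 1 consumes $1-\Delta$ throughout the price interval $[\theta,5+\Delta]$.

*1) The instance $\theta=2$.* The common price $3-\Delta$ induces $(1-\Delta,\Delta)$, which is optimal by (3). The prices $(5+\Delta,3-\Delta)$ induce the same allocation, and
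$$W_1(5+\Delta)\le\frac1\Delta\le\sqrt T,\qquad W_2(3-\Delta)\le\frac{3+\Delta}{(1-\Delta)^2}<6\le\sqrt T.$$
Hence $\omega(\sqrt T)=0$ and $C_T=\sqrt T$. Also $W_1(4)\ge(1+\Delta)/\Delta^2>B$, so $v_1(B)>4$.

*2) The instance $\theta=4$.* On $(0,1]$ we have $g_1\ge4-\Delta$ and $g_2\le3$. For $z\in E$, therefore,
$$f(1,0)-f(z)\ge(4-\Delta)(1-z_1)-3z_2\ge\tfrac34(1-z_1).\tag{8}$$
So $(1,0)$ is optimal.

Put $\epsilon=T^{-1/2}\le\Delta$. At price $4-\Delta+\epsilon$, user 1 consumes $1-\epsilon$, and
$$W_1(4-\Delta+\epsilon)\le\frac1\Delta+\frac{1+\Delta}{\Delta^2}+\frac1\epsilon\le4B.$$
Thus $(1-\epsilon,0)\in E_{4B}$, and $C_T\le4B+6T\epsilon\le10B$.

*3) The choice facing the algorithm.* The two instances give identically distributed observations as long as $\gamma_1^t\ge4$. A SUM algorithm is not told the utility, so the probability that it ever posts $\gamma_1^t<4$ is the same in both.

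If this probability is at least $1/2$, apply Lemma 3 to the first instance, noting that $B\ge B_0=2$. It gives $R_T\ge\kappa_0B$ with probability at least $1/2-1/4=1/4$.

Otherwise, with probability at least $1/2-\delta\ge1/4$, the run on the second instance is safe and has $x_1^t\le1-\Delta$ throughout. By (8), $R_T\ge\frac34T\Delta=\frac34T/\sqrt B$. ∎

*Proof of Corollary 1.* Let $B=T^{3/5}$. If $T\omega(B)\le B$, Theorem 3 gives $R_T=\tilde O(T^{3/5})$, while $C_T\ge T^{1/2}$. Otherwise (1) gives $C_T\ge T^{3/5}$, while Theorem 3 and Proposition 1(a) give $R_T=\tilde O(T^{7/10})$. In both cases $R_T=\tilde O(T^{1/10}C_T)$.

For the lower bound, apply Theorem 4 with the same $B$. Its two alternatives give $R_T/C_T\ge\kappa_0T^{1/10}$ and $R_T/C_T\ge\frac3{40}T^{1/10}$, respectively. ∎
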